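\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\HH}{\mathtt{H}}
\newcommand{\MM}{\mathtt{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of Learning Adherence-Aware Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine that advises a person has to learn how likely its advice is to be
followed. Chen, Li, Sun and Wang showed that their algorithm UCB-AD does this
with at most $\tilde O(H^2S^2A/\epsilon^2)$ episodes that are not
$\epsilon$-optimal. We give a short, self-contained proof for the same
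algorithm, and it improves $S^2$ to $S$. The proof compares the laws of whole
trajectories by the Cauchy--Schwarz inequality and counts the bad episodes with
one supermartingale. It never estimates the variance of a value function. The
same two steps also prove their second theorem, on reward-free exploration.
\end{abstract}

\section{Introduction}

Many AI systems only recommend an action, and a person decides whether to take
it. \citet{chen} model this situation as an episodic Markov decision process
(MDP) with $S$ states, $A$ actions and horizon $H$. The machine may advise or
stay silent, and the human follows advice with an unknown probability. Their
main theorem says that an upper confidence bound (UCB) algorithm for these
probabilities has sample complexity $\tilde O(H^2S^2A/\epsilon^2)$.

Two difficulties stand in the way of the factor $H^2$. First, errors made at the
$H$ steps of an episode cannot simply be added. Second, a poorly known
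state-advice pair can be visited $H$ times before the policy is updated. The
original proof handles both by adapting the analysis of \citet{dann}. For the
first, it imports a recursion over higher moments of value functions, together
with a Bellman equation for the variance. For the second, it imports a two-way
dyadic classification of pairs by ``importance'' and ``knownness''.

We replace each part by a lemma with a proof of a few lines. The return of an
episode lies in $[0,H]$, so it suffices to bound the total variation distance
between the true and the optimistic law of a trajectory.
Lemma~\ref{lem:compare} bounds this distance in terms of a sum of inverse visit
counts, truncated at one. Lemma~\ref{lem:count} shows that the truncated sum is
seldom large in expectation.

\subsection{Related Work}

\noindent\textbf{Adherence-aware advice.}\quad
Planning under partial adherence was studied by \citet{grand}. The model, both
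algorithms and the monotonicity property used here are due to \citet{chen}.
Their second algorithm and its analysis build on RF-Express \citep{menard}. We
know of no other proof of either of their theorems.

\medskip
\noindent\textbf{Distances between trajectory laws.}\quad
Lemma~\ref{lem:compare} is a discrete-time form of the bounds of \citet{kls} on
total variation through the Hellinger process, and we do not claim the
inequality as new. Its untruncated form is essentially the Hellinger chain rule
of \citet{jayram}. See \citet[Lemma D.2]{foster24} for a proof by Jayram's
cut-and-paste method, and \citet{zhang} for a proof by induction on prefixes.
We prove what we need directly.

\medskip
\noindent\textbf{Theoretical reinforcement learning.}\quad
Hellinger distances between trajectory laws are central in \citet{foster21}.
\citet{wang} combine one-step divergences with variance estimates to obtain
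nearly horizon-free bounds. The closest argument to ours is that of
\citet{zhuo}, who join monotonicity with Jayram's rule to bound the expected
regret in stochastic optimization. There, each unknown variable is sampled at
most once per round, so the second difficulty does not arise. \citet{huang}
truncate uncertainty along a trajectory in a new algorithm for low-rank MDPs,
again starting from the chain rule. The potential in Lemma~\ref{lem:count} is a
diagonal case of the determinant potential for linear bandits \citep{abbasi},
restricted to a subsequence of episodes as in \citet{he}. Our confidence bounds
use the method of mixtures, as in \citet{jonsson}.

\medskip
We make two contributions.

First, we prove the guarantee for UCB-AD with the original confidence widths,
an explicit constant and one factor of $S$ fewer. No result from the analysis
of reinforcement learning algorithms is assumed.

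Second, we derive the reward-free guarantee from the same two lemmas. This
removes the empirical Bernstein inequalities and the law of total variance from
its proof.

\section{Model Setup}\label{sec:model}

We recall the model of \citet{chen}. An episode starts at a state $s_1$ and
lasts $H$ steps. The state set $\mathcal S$ and the action set $\mathcal A$ have
sizes $S$ and $A$. Taking action $a$ at step $h$ and state $s$ earns
$r_h(s,a)\in[0,1]$ and leads to a state drawn from $p_h(\cdot|s,a)$.

The actions are taken by a human with a fixed policy $\pi^{\HH}$. At each step
the machine first picks
$a^{\MM}\in\bar{\mathcal A}=\mathcal A\cup\{\text{defer}\}$. If it defers, the
human's action $a^{\HH}$ has law $\mu=\pi^{\HH}_h(\cdot|s)$. If it advises $a$,
then $a^{\HH}$ has law
\begin{equation}\label{eq:law}
  \theta(s,a)\,\mathbf 1_a+\bigl(1-\theta(s,a)\bigr)\,
  \mu(\,\cdot\mid\mathcal A\setminus\{a\}),
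\end{equation}
where $\mathbf 1_a$ is the point mass at $a$. (When $\mu(a)=1$, the human just
plays $a$.) The \emph{adherence level} $\theta(s,a)\in[0,1]$ does not depend
on $h$.

\medskip
\noindent\textbf{The machine's MDP.}\quad
Averaging $p_h$ and $r_h$ over $a^{\HH}$ gives an MDP with action set
$\bar{\mathcal A}$, transitions $p^{\MM}_h$ and rewards $r^{\MM}_h$. Let
$V^\pi(\theta)$ be the expected total reward from $s_1$ of a machine policy
$\pi$, and let $V^*(\theta)=\max_\pi V^\pi(\theta)$. Policies are deterministic
and Markov. By dynamic programming, randomization does not raise the maximum.

\section{The learning problem}

There are two learning environments.

\smallskip\noindent
$\mathcal E_1$: the machine knows $p$, $r$ and $\pi^{\HH}$, and has to learn
$\theta$.

\smallskip\noindent
$\mathcal E_2$: the machine knows none of $p$, $r$, $\pi^{\HH}$ and $\theta$.
Each piece of advice is charged a penalty $\beta\in[0,H)$, so the reward is
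$r^{\MM}_h(s,a)-\beta\,\mathbb I\{a\ne\text{defer}\}$. We write $V^\pi_\beta$
and $V^*_\beta$ for the resulting values.

\smallskip
In $\mathcal E_1$ only, we assume that advising an action does not make it less
likely.

\begin{assumption}\label{ass}
$\theta(s,a)\ge\pi^{\HH}_h(a|s)$ for all $h$, $s$ and $a\in\mathcal A$.
\end{assumption}

\citet{chen} make the same assumption. It is stated within the proof of their
Proposition~2, on which their Theorem~1 rests. Section~\ref{sec:examples} shows
that the theorem is false without it.

\subsection{Main Results}

\noindent\textbf{Theorem 1 (Environment $\mathcal E_1$, informal)}
With probability at least $1-\delta$, all but
$\tilde O(H^2SA\,\epsilon^{-2}\log(1/\delta))$ of the policies played by UCB-AD
are $\epsilon$-optimal.

\smallskip
This implies Theorem~1 of \citet{chen}, which has $S^2$ in place of $S$. The
algorithm takes the number $T$ of episodes as an input, and in both statements
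$\tilde O$ has to hide a factor $\log T$ (Section~\ref{sec:examples}).

\medskip
\noindent\textbf{Theorem 2 (Environment $\mathcal E_2$, informal)}
With probability at least $1-\delta$, RFE-$\beta$ stops within
$\tilde O(H^5SA\,\epsilon^{-2}(S+\log(1/\delta)))$ episodes and returns an
$\epsilon$-optimal policy for every penalty $\beta$ at once.

\smallskip
This is Theorem~2 of \citet{chen}.

\section{Algorithms and Analyses}\label{sec:alg}

We now give the algorithms and the formal statements. All proofs are in
Appendix~\ref{app}.

\subsection{UCB-based algorithm for $\mathcal E_1$}

Optimism about $\theta$ gives optimism about the value.

\begin{proposition}[Monotonicity; \citealp{chen}]\label{prop:mono}
Under Assumption~\ref{ass}, if $\theta\le\theta'\le1$ entrywise, then
$V^*(\theta)\le V^*(\theta')$.
\end{proposition}

Put $L=\log(12SAT/\delta)$. Let $n=n^t(s,a)$ be the number of times $a$ was
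advised at $s$ before episode $t$, pooled over all steps. Let $\hat\theta$ be
the fraction of those times at which the human adhered. Set
$\bar\theta^t(s,a)=1$ if $n=0$, and otherwise\footnote{The formula in
\citet[Appendix A.2.1]{chen} has one more entry in the minimum, of the form
$(1+\sqrt{1+4z^2})/2$. It is at least $1$, so \eqref{eq:index} is the same
index.}
\begin{equation}\label{eq:index}
  \bar\theta^t(s,a)=\min\left\{1,\ \ \hat\theta+2\sqrt{\frac Ln},\ \
  \hat\theta+\sqrt{\frac{2\hat\theta(1-\hat\theta)L}{n}}+\frac{7L}{3n-1}\right\}.
\end{equation}

\begin{algorithm}[ht]
\caption{UCB-AD \citep{chen}}\label{alg:ucb}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Compute $\bar\theta^t$ by \eqref{eq:index}
\State Play one episode with a policy $\hat\pi^t$ that maximizes $V^\pi(\bar\theta^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ucb}
Let $\delta\in(0,1)$, $\epsilon\in(0,1]$ and $T\ge1$, and let
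Assumption~\ref{ass} hold. With probability at least $1-\delta$, the number of
$t\le T$ with $V^*(\theta)-V^{\hat\pi^t}(\theta)>\epsilon$ is at most
\[
  \frac{400\,H^2SA}{\epsilon^2}\,\log\frac{12SAT}{\delta}\,
  \log\frac{600H^3}{\epsilon^2}.
\]
\end{theorem}

The proof compares two trajectory laws that differ only in the coins deciding
adherence. The transition kernels are common to both laws and drop out of the
comparison. Hence neither their dependence on $h$ nor the number of successor
states affects the bound.

\subsection{Reward-free exploration algorithm for $\mathcal E_2$}

Here the counts are kept per step. For a triple $(h,s,a)$ with
$a\in\bar{\mathcal A}$, let $n$ be its current number of visits. Let
$\hat p_h(\cdot|s,a)$ and $\hat r_h(s,a)$ be the empirical next-state law and
mean reward, taken to be uniform and zero if $n=0$. Put
\[
  \ell=6\log\frac{4HSA}{\epsilon\delta},\qquad
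  \phi(n)=\ell+S\log\bigl(8e(n+1)\bigr).
\]
With $W_{H+1}=0$ and $\phi(0)/0=\infty$, define
\begin{equation}\label{eq:W}
  W_h(s,a)=\min\Bigl\{H,\ 16H^2\frac{\phi(n)}n+\Bigl(1+\frac1H\Bigr)
  \sum_{s'}\hat p_h(s'|s,a)\max_{a'\in\bar{\mathcal A}}W_{h+1}(s',a')\Bigr\},
\end{equation}
and let $w=\max_{a\in\bar{\mathcal A}}W_1(s_1,a)$.

\begin{algorithm}[ht]
\caption{RFE-$\beta$ \citep{chen}}\label{alg:rfe}
\begin{algorithmic}[1]
\While{$w+4e\sqrt w>\epsilon/H$}
\State Play one episode greedily with respect to $W$, then update $\hat p$, $\hat r$, $W$ and $w$
\EndWhile
\State For each $\beta$, return an optimal policy $\hat\pi_\beta$ of the model $(\hat p,\hat r)$ with penalty $\beta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rfe}
Let $\delta\in(0,1)$ and $\epsilon\in(0,1]$. With probability at least
$1-\delta$, Algorithm~\ref{alg:rfe} stops after
\[
  \tau\le C_1\frac{H^5SA}{\epsilon^2}(\ell+S)\ \text{ episodes},\qquad
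  C_1=O\bigl(\log^2(HSA\ell/\epsilon)\bigr),
\]
and $V^*_\beta-V^{\hat\pi_\beta}_\beta\le\epsilon$ for all $\beta\in[0,H)$.
\end{theorem}

The factor $C_1$ is also a squared logarithm in the original
\citep[Lemma~4]{chen}.

\section{Two Examples}\label{sec:examples}

Both examples concern Theorem~\ref{thm:ucb} and have $H=S=1$ and $\epsilon<1/2$.

\medskip
\noindent\textbf{Assumption~\ref{ass} is needed.}\quad
Take two actions with rewards $(1,0)$, a uniform human policy, and
$\theta=(1/2,0)$. Advising the second action makes the human take the first, so
$V^*=1$. UCB-AD initially values this advice at $0$ and values deferring at
$1/2$, so it never tries the advice. All $T$ of its policies have value $1/2$.

\medskip
\noindent\textbf{The factor $\log T$ is needed.}\quad
Take three actions with rewards $(1,1/2,0)$, a human whose policy always picks
the third, and $\theta=(0,1,1)$. Then Assumption~\ref{ass} holds and $V^*=1/2$.
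The index of the first action equals $1$ while $n\le2L$. UCB-AD therefore
advises it, and earns $0$, in at least $\min\{T,2L\}$ episodes.

\appendix
\section{Proofs}\label{app}

Sections~\ref{app:mono} and~\ref{app:ucb} contain the whole proof of
Theorem~\ref{thm:ucb}. Section~\ref{app:rfe} proves Theorem~\ref{thm:rfe}.

\subsection{Proof of Proposition~\ref{prop:mono}}\label{app:mono}

The argument is that of \citet{chen}. The law \eqref{eq:law} is affine in the
adherence level, and at level $\mu(a)$ it equals $\mu$, the law under deferral.
Since $\mu(a)\le\theta(s,a)\le\theta'(s,a)$, the law at level $\theta(s,a)$ is a
mixture of $\mu$ and the law at level $\theta'(s,a)$. By randomizing between
advising and deferring, a machine facing $\theta'$ can thus reproduce the
human's behavior under any policy facing $\theta$. \qed

\subsection{Supplementary Materials for Algorithm~\ref{alg:ucb}}\label{app:ucb}

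\subsubsection{Notation and standard facts}

For distributions $p,q$ on a finite set, let
\[
  \TV(p,q)=\tfrac12\sum_y|p_y-q_y|=\sum_y(p_y-q_y)_+,\qquad
  d^2(p,q)=\sum_y\bigl(\sqrt{p_y}-\sqrt{q_y}\bigr)^2 .
\]
The Hellinger distance $d$ is a metric, and
$d^2(p,q)\le\min\{2,\KL(p\|q)\}$. Inside $d$ and $\KL$, a number in $[0,1]$
stands for the Bernoulli law with that mean. We use two more classical facts.
Ville's inequality says that a nonnegative supermartingale started at $1$ ever
exceeds $z$ with probability at most $1/z$. The Krichevsky--Trofimov bound
\citep[Lemma~1]{wst} says that for $n\ge1$ and $0\le k\le n$,
\begin{equation}\label{eq:kt}
  \int_0^1 q^k(1-q)^{n-k}\,\frac{\mathrm dq}{\pi\sqrt{q(1-q)}}
  \ \ge\ \frac1{2\sqrt n}\Bigl(\frac kn\Bigr)^k\Bigl(1-\frac kn\Bigr)^{n-k}.
\end{equation}

\subsubsection{Algorithm Analysis}

The first lemma passes from single steps to trajectories.

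\begin{lemma}[Comparison]\label{lem:compare}
Let $P$ and $Q$ be laws of a sequence $(y_1,\dots,y_H)$ in a finite set,
generated by kernels $P(\cdot|x)$ and $Q(\cdot|x)$ indexed by prefixes $x$.
Suppose that $d^2(P(\cdot|x),Q(\cdot|x))\le\gamma\,c(x)$ for all $x$, where
$\gamma>0$ and $c(x)\in[0,\infty]$. Let $C=\sum_{h=1}^Hc(y_{<h})$ and
$u=\E_P\min\{1,C\}$. Then
\[
  \TV(P,Q)\le\sqrt{2\gamma u}+u .
\]
\end{lemma}

The second lemma holds for any adaptive way of visiting a finite set.

\begin{lemma}[Counting]\label{lem:count}
In each episode $t\le T$, a random process makes at most $H$ visits to a set of
$K$ items. Let $m_t(i)$ be the number of visits to item $i$ in episode $t$, and
let $n_t(i)=\sum_{t'<t}m_{t'}(i)$. Fix $\lambda\ge1$ and $\eta\in(0,1]$, and put
\[
  U_t=\min\Bigl\{1,\ \sum_i\frac{\lambda\,m_t(i)}{n_t(i)+\lambda}\Bigr\},
  \qquad u_t=\E[\,U_t\mid\text{history before episode }t\,].
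\]
With probability at least $1-e^{-\lambda}$, at most
$(4K\lambda/\eta)\log(6H/\eta)$ episodes have $u_t\ge\eta$.
\end{lemma}

The third lemma is the only place where the form of the index matters.

\begin{lemma}[Confidence]\label{lem:conf}
Let $T\ge H$. With probability at least $1-\delta/2$, for all $t\le T$ and
$(s,a)\in\mathcal S\times\mathcal A$,
\[
  \theta(s,a)\le\bar\theta^t(s,a)\qquad\text{and}\qquad
  d^2\bigl(\theta(s,a),\bar\theta^t(s,a)\bigr)\le\frac{25L}{n^t(s,a)+L}.
\]
\end{lemma}

\subsubsection{Proofs of Theorem~\ref{thm:ucb} and the lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
The bound exceeds $H$, so we may assume $T\ge H$. Define $u_t$ as in
Lemma~\ref{lem:count}, with $\lambda=L$ and with the $K=SA$ state-advice pairs
as items. A step at which the machine defers visits no item.

Suppose the conclusion of Lemma~\ref{lem:conf} holds, and fix $t$. Let $P$ and
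$Q$ be the laws of the sequence $y_h=(a^{\HH}_h,s_{h+1})$ when $\hat\pi^t$ is
played under $\theta$ and under $\bar\theta^t$. Their kernels agree when the
machine defers. When it advises $a$ at $s$, they differ only in the probability
of the event $a^{\HH}_h=a$, and agree conditionally on this event and on its
complement. Their Hellinger distance is therefore
$d(\theta(s,a),\bar\theta^t(s,a))$. So Lemma~\ref{lem:compare} applies with
$\gamma=25$, with cost $L/(n^t(s,a)+L)$ for advice and $0$ for deferral, and
with $u=u_t$.

Under both laws the return is the same function
$\sum_hr_h(s_h,a^{\HH}_h)\in[0,H]$. Proposition~\ref{prop:mono} and the choice
of $\hat\pi^t$ now give
\[
  V^*(\theta)-V^{\hat\pi^t}(\theta)
  \le V^{\hat\pi^t}(\bar\theta^t)-V^{\hat\pi^t}(\theta)
  \le H\,\TV(P,Q)\le H\bigl(\sqrt{50u_t}+u_t\bigr)\le10H\sqrt{u_t}.
\]
A gap above $\epsilon$ thus forces $u_t\ge\eta:=\epsilon^2/(100H^2)$, and
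Lemma~\ref{lem:count} gives the stated bound. The total failure probability is
at most $\delta/2+e^{-L}\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $P(x)$ and $Q(x)$ for the probabilities of a prefix $x$. With $0/0=0$, let
\[
  G_h=\sum_{x\text{ of length }h}\frac{P(x)Q(x)}{P(x)+Q(x)},
  \qquad\text{so that } G_0=\tfrac12 .
\]
For $a,b\ge0$ and distributions $p,q$, the Cauchy--Schwarz inequality and the
identity $\sum_y\sqrt{p_yq_y}=1-d^2(p,q)/2$ give
\[
  \sum_y\frac{ap_y\cdot bq_y}{ap_y+bq_y}
  \ \ge\ \frac{ab}{a+b}\Bigl(\sum_y\sqrt{p_yq_y}\Bigr)^2
  \ \ge\ \frac{ab}{a+b}-a\,d^2(p,q).
\]
Apply this at each prefix $x$, with $a=P(x)$, $b=Q(x)$ and the two kernels at
$x$. Summing gives $G_H\ge\frac12-\E_PD$, where
$D=\sum_hd^2(P(\cdot|y_{<h}),Q(\cdot|y_{<h}))$. By Cauchy--Schwarz again, with
the sum running over full sequences $z$,
\begin{equation}\label{eq:chain}
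  \TV(P,Q)^2\le\frac12\sum_z\frac{(P(z)-Q(z))^2}{P(z)+Q(z)}
  =1-2G_H\le2\,\E_PD .
\end{equation}

To truncate, let $Q'$ use the kernel of $Q$ at step $h$ if
$\sum_{j\le h}c(y_{<j})\le1$, and the kernel of $P$ otherwise. For the pair
$(P,Q')$ we have $D\le\gamma\min\{1,C\}$, so $\TV(P,Q')\le\sqrt{2\gamma u}$ by
\eqref{eq:chain}. Since $Q'(z)=Q(z)$ whenever $C(z)\le1$,
\[
  \TV(P,Q)=\sum_z\bigl(P(z)-Q(z)\bigr)_+\le\TV(P,Q')+P(C>1)
  \le\sqrt{2\gamma u}+u. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Call episode $t$ \emph{informative} if $u_t\ge\eta$. This is known before the
episode starts. Let $N$ be the number of informative episodes so far, let
$\tilde n(i)$ be the number of visits to $i$ during them, and put
\[
  \Phi=\prod_i\bigl(1+\tilde n(i)/\lambda\bigr)^{\lambda}.
\]
Before episode $t$ we have $\tilde n\le n_t$. By Bernoulli's inequality, an
informative episode therefore multiplies $\Phi$ by
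\[
  \prod_i\Bigl(1+\frac{m_t(i)}{\tilde n(i)+\lambda}\Bigr)^{\lambda}\ge1+U_t .
\]
As $1/(1+U_t)\le1-U_t/2$, it multiplies $1/\Phi$ by a factor of conditional
mean at most $1-\eta/2\le e^{-\eta/2}$. Hence $e^{\eta N/2}/\Phi$ is a
supermartingale started at $1$. By Markov's inequality, with probability at
least $1-e^{-\lambda}$ we have after episode $T$
\[
  \frac{\eta N}2\le\lambda+\log\Phi
  \le\lambda+K\lambda\log\Bigl(1+\frac{HN}{K\lambda}\Bigr),
\]
where the last step uses concavity and $\sum_i\tilde n(i)\le HN$. Put
$y=N/(K\lambda)$ and apply $1+\log z\le z$ at $z=\eta(1+y)/4$:
\[
  \frac{\eta y}2\le1+\log\bigl(H(1+y)\bigr)
  \le\log\frac{4H}\eta+\frac{\eta(1+y)}4 .
\]
So $\eta y/4\le\log(4H/\eta)+1/4\le\log(6H/\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Fix $(s,a)$ and drop it from the notation. The successive responses to this
advice can be read from an i.i.d.\ Bernoulli$(\theta)$ sequence drawn in
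advance. Let $\hat\theta$ be the mean of its first $n$ entries. Average their
likelihood ratio, of $q$ against $\theta$, over the probability density
$1/(\pi\sqrt{q(1-q)})$. The result is a nonnegative supermartingale started at
$1$, and by \eqref{eq:kt} it is at least
$e^{n\KL(\hat\theta\|\theta)}/(2\sqrt n)$. Ville's inequality and a union bound
show that, with probability at least $1-\delta/2$,
\[
  n\,\KL(\hat\theta\|\theta)\le\log(4SA\sqrt n/\delta)\le L
  \qquad\text{for all pairs and all }1\le n\le HT,
\]
because $HT\le T^2$. We work on this event. Both claims are clear for $n=0$.
For $n\ge1$, put $x=L/n$ and $v=\hat\theta(1-\hat\theta)$, and note that
$2x\le7L/(3n-1)\le7x/2$.

If $g=\theta-\hat\theta$ is positive, then
\[
  x\ge\KL(\hat\theta\|\theta)
  =\int_{\hat\theta}^{\theta}\frac{q-\hat\theta}{q(1-q)}\,\mathrm dq
  \ge\frac{g^2}{2\min\{1,v+g\}} .
\]
Thus $g\le\sqrt{2x}$ and $g\le\sqrt{2vx}+2x$, which proves $\theta\le\bar\theta$.

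Next, $b=\bar\theta-\hat\theta$ satisfies $0\le b\le\sqrt{2vx}+7x/2$. If
$b\le7x$, then $d^2(\hat\theta,\bar\theta)\le2b\le14x$. Otherwise $b^2<8vx$, and
$d^2(\hat\theta,\bar\theta)\le b^2/\hat\theta+b^2/(1-\hat\theta)=b^2/v\le8x$.
Also $d^2(\hat\theta,\theta)\le\KL(\hat\theta\|\theta)\le x$, so the triangle
inequality gives $d^2(\theta,\bar\theta)\le(1+\sqrt{14})^2x\le23L/n$. Together
with $d^2\le2$, this gives $(n+L)\,d^2(\theta,\bar\theta)\le25L$.
\end{proof}

\subsection{Supplementary Materials for Algorithm~\ref{alg:rfe}}\label{app:rfe}

\begin{proof}[Proof of Theorem~\ref{thm:rfe}]
We keep the outline of \citet{menard}: $w$ bounds the error, and $w$ cannot
stay large. Let $c_h(s,a)=16H\phi(n)/n$, and let $C=\sum_hc_h(s_h,a^{\MM}_h)$
be the cost of a trajectory. Put $f_h(s)=\max_aW_h(s,a)/H$, so that
$f_1(s_1)=w/H$. Then \eqref{eq:W} reads
\begin{equation}\label{eq:f}
  f_h(s)=\max_a\min\bigl\{1,\ c_h(s,a)+(1+1/H)\,(\hat p_hf_{h+1})(s,a)\bigr\},
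\end{equation}
where $(\hat p_hf)(s,a)=\sum_{s'}\hat p_h(s'|s,a)f(s')$.

\medskip
\noindent\textbf{Confidence.}\quad
Fix one of the at most $2HSA$ triples, and again draw its samples in advance.
The uniform mixture over all laws on $\mathcal S$ gives a sequence of $n$ next
states with counts $k_1,\dots,k_S$ the probability
\[
  \binom{n+S-1}{S-1}^{-1}\binom{n}{k_1,\dots,k_S}^{-1}
  \ge(n+1)^{-S}\prod_j(k_j/n)^{k_j}.
\]
As in Lemma~\ref{lem:conf}, Ville's inequality gives
$n\KL(\hat p_h\|p^{\MM}_h)\le\phi(n)$ for all $n\ge1$, except with probability
$e^{-\ell}$. Hoeffding's inequality gives $n(\hat r_h-r^{\MM}_h)^2\le\phi(n)$
for all $n\ge1$, except with probability $\sum_n2e^{-2\phi(n)}\le e^{-\ell}$.
So with probability at least $1-4HSAe^{-\ell}\ge1-\delta/2$, at all times and
for all triples,
\begin{equation}\label{eq:good}
  d^2(\hat p_h,p^{\MM}_h)\le\frac{c_h}{16H},\qquad
  (\hat r_h-r^{\MM}_h)^2\le\frac{c_h}{16H}.
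\end{equation}
We work on this event.

\medskip
\noindent\textbf{Accuracy at stopping.}\quad
Fix any policy $\pi$. Let $\hat P$ and $P$ be the laws of its state sequence
under $\hat p$ and $p^{\MM}$. By \eqref{eq:f} and backward induction, $f_h(s)$
bounds the $\hat p$-expectation of $\min\{1,c_h+\dots+c_H\}$ when $\pi$ is run
from $s_h=s$. In particular $\E_{\hat P}\min\{1,C\}\le w/H$, and
Lemma~\ref{lem:compare} with $\gamma=1/(16H)$ gives
\[
  \TV(\hat P,P)\le\sqrt{w/(8H^2)}+w/H .
\]
By \eqref{eq:good} and Cauchy--Schwarz, every trajectory has
$\sum_h|\hat r_h-r^{\MM}_h|\le\min\{H,\sqrt C\}\le H\sqrt{\min\{1,C\}}$. The
$\hat P$-expectation of this sum is thus at most $\sqrt{Hw}$. The sum of the
true penalized rewards lies in $[-H^2,H]$ for every $\beta\in[0,H)$. At
stopping $\sqrt w\le\epsilon/(4eH)\le1$, so the empirical value
$\hat V^\pi_\beta$ satisfies
\[
  |\hat V^\pi_\beta-V^\pi_\beta|\le2H^2\,\TV(\hat P,P)+\sqrt{Hw}
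  \le4H\sqrt w\le\epsilon/2 .
\]
This holds for all $\pi$ and $\beta$, so every $\hat\pi_\beta$ is
$\epsilon$-optimal.

\medskip
\noindent\textbf{Upper bound on $\tau$.}\quad
Fix an integer $T$, to be chosen below. Define $u_t$ as in
Lemma~\ref{lem:count}, with the triples as items and $\lambda=16H\phi(T)$.
Episodes after stopping are empty. Consider an episode $t\le T$ that is played.
Entrywise,
\[
  \hat p_h\le(1+1/H)\,p^{\MM}_h
  +(1+H)\Bigl(\sqrt{\hat p_h}-\sqrt{p^{\MM}_h}\Bigr)^2 .
\]
Since $0\le f_{h+1}\le1$, \eqref{eq:f} and \eqref{eq:good} give, for the greedy
action $a$,
\[
  f_h(s)\le2c_h(s,a)+(1+1/H)^2\,(p^{\MM}_hf_{h+1})(s,a).
\]
Iterate this along the true trajectory. Halt at the first step $h$ with
$c_1+\dots+c_h>1$, if there is one, and use $f_h\le1$ there. With $P$ the true
law of the episode, we get
\[
  w/H\le e^2\,\E_P\bigl[2\min\{1,C\}+\mathbb I\{C>1\}\bigr]
  \le3e^2\,\E_P\min\{1,C\}\le45\,u_t ,
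\]
where the last step uses
$\min\{1,c_h\}\le\min\{1,\lambda/n\}\le2\lambda/(n+\lambda)$. The algorithm has
not stopped, so $\sqrt w>\epsilon/(12H)$. Hence
$u_t\ge\eta:=\epsilon^2/(6480H^3)$.

By Lemma~\ref{lem:count}, except with probability $e^{-\lambda}\le\delta/2$,
\[
  \min\{\tau,T\}\le B\log\bigl(8e(T+1)\bigr),\qquad
  B=\frac{128H^2SA\,(\ell+S)}{\eta}\log\frac{6H}\eta .
\]
Take $T=\lceil2B\log B\rceil$. As $B\ge1000$, we have $8e(T+1)<B^2$, so
$\min\{\tau,T\}<2B\log B\le T$. Therefore $\tau<2B\log B$, which is the stated
bound.
\end{proof}

\end{document}
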